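# Quantum minimization of approximately convex functions in high dimensions using coherent subgradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a 1-Lipschitz convex function can be minimized to accuracy $\varepsilon$ over the unit ball of $\mathbb R^d$ with $O((1+d\delta)/\varepsilon^2)$ quantum queries when each of its values carries an adversarial error of at most $\delta\le c\varepsilon^2/\sqrt d$. We also prove that $\Omega(d\delta/\varepsilon)$ queries are necessary, and that in high dimensions slightly larger errors force superpolynomially many queries. For fixed accuracy the query complexity is therefore $\Theta(1+d\delta)$. At the standard error level $\delta=\varepsilon/d$, where the quantum algorithm of Li and Zhang makes $\widetilde O(d^3)$ queries, the complexity in high dimensions is $\Theta(\varepsilon^{-2})$, as it is for exact values. The algorithm applies the function as the phase of a wave function whose position and frequency hold the two sequences of a subgradient method.

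**Keywords:** approximately convex functions; derivative-free optimization; adversarial noise; quantum query complexity; wave functions

**AMS subject classifications:** Primary 68Q12, 90C25; Secondary 90C56

## 1. Introduction

Derivative-free methods minimize a function using only its values. In many learning problems these values come from a simulation or from an inner problem that is solved inexactly. The error is then systematic, and repeated evaluation does not remove it. The usual model is a function $F$ with $|F-f|\le\delta$ for some convex $f$. It was studied by Belloni, Liang, Narayanan and Rakhlin [4], with applications to private learning and stochastic programming. Such an $F$ may be discontinuous and may have many local minima.

The classical tolerance to error is known. For 1-Lipschitz functions on the unit ball, Risteski and Li [20] showed that polynomially many queries achieve accuracy $\varepsilon$ precisely when $\delta\lesssim\max\{\varepsilon^2/\sqrt d,\ \varepsilon/d\}$, up to logarithmic factors. The first term is the larger one in the high-dimensional range $d\ge\varepsilon^{-2}$.

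Li and Zhang [18] gave a quantum algorithm with $\widetilde O(d^3)$ queries for $\delta=\varepsilon/d$ and asked whether the dependence on the dimension can be improved. Later algorithms make fewer queries but need much more accurate values [3, 7]. Chakrabarti et al. [7] point to the resulting tradeoff between queries and robustness. The table lists these bounds, omitting constants and logarithms. The entries for [3, 7, 18] are as given in [7, Table 1].

| Method | Queries | Admissible error $\delta$ |
|---|---|---|
| Simulated annealing, classical [4] | $d^{4.5}$ | $\varepsilon/d$ |
| Random smoothing, classical [12] | $d/\varepsilon^2$ | $\varepsilon^2/\sqrt d$ |
| Quantum simulated annealing [18] | $d^3$ | $\varepsilon/d$ |
| Quantum Hamiltonian descent [7] | $d^{1.5}/\varepsilon^2$ | $\varepsilon^3/d^{1.5}$ |
| Quantum subgradient method [3] | $1/\varepsilon^2$ | $\varepsilon^5/d^{4.5}$ |
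| This paper | $(1+d\delta)/\varepsilon^2$ | $\varepsilon^2/\sqrt d$ |

### 1.1. Main Contribution

We determine how this tradeoff depends on the dimension and the error. Let $Q(d,\varepsilon,\delta)$ denote the quantum query complexity. Theorem 3.1 gives
$$
\Omega\left(\frac{d\delta}{\varepsilon}\right)\le Q(d,\varepsilon,\delta)\le O\left(\frac{1+d\delta}{\varepsilon^2}\right)\qquad\text{for }0<\delta\le \frac{c\,\varepsilon^2}{\sqrt d}.
$$
It also shows that in high dimensions no quantum algorithm with polynomially many queries can extend this range of $\delta$ by more than a factor $O(\sqrt{\log d})$.

Our results concern high dimensions. They do not improve the bound of [18] at $\delta=\varepsilon/d$ when $\varepsilon\ll d^{-1/2}$.

### 1.2. Significance

Since dimension-free quantum methods already exist for nearly exact values, it is fair to ask what is gained here. There are three gains.

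- The bound $O(\varepsilon^{-2})$ now holds in high dimensions for errors up to $1/d$, in place of $\varepsilon^5/d^{4.5}$. This covers the level $\varepsilon/d$ of [18] as soon as $d\ge C\varepsilon^{-2}$. For fixed $\varepsilon$, no error of larger order than $1/d$ permits a dimension-free bound.
- At the largest admissible error, $O(\sqrt d+\varepsilon^{-2})$ queries suffice. None of the quantum guarantees in the table reaches this error level in high dimensions.
- The advantage over classical algorithms is unconditional. For fixed $\varepsilon$ and $\delta=1/d$, they need $\Omega(d/\log d)$ queries (Section 4), while $O(1)$ quantum queries suffice.

## 2. Smooth Phases from Inexact Function Values

An instance consists of a known nonempty closed convex subset $K$ of the Euclidean unit ball, an unknown convex 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$, and an arbitrary $F$ with $|F-f|\le\delta$ everywhere. A query applies the unitary
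$$
|x,z\rangle\mapsto|x,z+F(x)\rangle .
$$
Operations that do not depend on $F$ are free, and the workspace is unrestricted. Appendix B shows that finite registers are enough.

We define $Q(d,\varepsilon,\delta)$ as the least number of queries that produces, on every instance and with probability at least $2/3$, a point $\hat x\in K$ with $f(\hat x)\le\min_Kf+\varepsilon$. For Lipschitz constant $L$ and radius $R$, divide $\varepsilon$ and $\delta$ by $LR$.

We first remove the constraint. Let $[x]$ be the rounding of $x$ to a grid so fine that $|x-[x]|\le\delta$, and put
$$
g(x)=\tfrac12\big(f(x)+\operatorname{dist}(x,K)\big),\qquad G(x)=\tfrac12\big(F([x])+\operatorname{dist}(x,K)\big).
$$
Then $g$ is convex and 1-Lipschitz, $G$ is measurable, and $|G-g|\le\delta$. Let $u$ minimize $f$ on $K$, and let $\Pi_K$ be the projection onto $K$. Since $f(\Pi_Kx)\le 2g(x)$ and $f(u)=2g(u)$,
$$
0\le f(\Pi_Kx)-f(u)\le2\big(g(x)-g(u)\big).\tag{2.1}
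$$
In particular, $u$ is a global minimizer of $g$.

For a function $h$, write $h_\rho(x)=\mathbb E\,h(x+\rho W)$, where $W$ is a standard Gaussian vector. The phase used by the algorithm is
$$
S=G_\delta .
$$
The three lemmas below are proved in Appendix A.

**Lemma 2.1** [Smoothing Lemma]. *For $\rho,\sigma>0$ we have*
$$
g\le g_\rho,\qquad |g_\sigma-g_\rho|\le\sqrt d\,|\sigma-\rho|,\qquad |\nabla G_\rho-\nabla g_\rho|\le\delta/\rho .
$$
*The function $S$ is smooth, each of its derivatives of positive order is bounded, and $|\nabla S|\le2$. Moreover, $\operatorname{Var}G(x+\delta W)\le4\delta^2$ for every $x$.*

Thus smoothing at width $\delta$ makes the adversarial part Lipschitz, and the values being averaged fluctuate by only $O(\delta)$. The second fact makes phases in $S$ inexpensive.

**Lemma 2.2** [Phase Lemma]. *Apply a finite sequence of unitaries to a known unit vector in $L^2(\mathbb R^d)$, and then measure the position. Suppose that $M$ of the unitaries multiply by $\exp(-ia_tS(x+y_t))$, with known $a_t>0$ and $y_t\in\mathbb R^d$, and that the others do not depend on $F$. Then the outcome can be sampled to within total variation distance $1/6$ using $O(M+\delta\sum_ta_t)$ queries.*

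Let $X$ be multiplication by $x$, and let $P=-i\nabla$. For a unit vector $\chi$ and an operator $A$, write $\langle A\rangle_\chi=\langle\chi,A\chi\rangle$. Norms and inner products of vector-valued functions are taken in $L^2(\mathbb R^d;\mathbb C^d)$.

For real $\alpha,\beta$, the components of $\alpha X+\beta P$ commute, so they have a joint distribution in any state. Two different combinations of this form need not commute with each other. The next lemma supplies a subgradient inequality between two of them, at the price of some additional smoothing.

**Lemma 2.3** [Convexity Lemma]. *Let $t>1$ and $\hbar,\rho>0$. Put*
$$
Z=\hbar P,\qquad X^-=\frac{tX-Z}{t-1},\qquad \sigma=\frac{\sqrt{t^2\rho^2+\hbar^2/(4\rho^2)}}{t-1}.
$$
*Every Schwartz function $\chi$ of unit norm satisfies*
$$
t\langle g_\rho(X)\rangle_\chi-(t-1)\langle g_\sigma(X^-)\rangle_\chi-g(u)\le\operatorname{Re}\big\langle(\nabla g_\rho)\chi,(Z-u)\chi\big\rangle .
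$$

## 3. The Tradeoff between Queries and Evaluation Error

**Theorem 3.1.** *Let $0<\varepsilon\le1/8$, $\delta>0$ and $c=205^{-2}$.*

*(i) If $\delta\le c\varepsilon^2/\sqrt d$, then $Q(d,\varepsilon,\delta)=O\big((1+d\delta)/\varepsilon^2\big)$, with an absolute implied constant.*

*(ii) For every $\delta$, we have $Q(d,\varepsilon,\delta)\ge d\delta/(3456\,\varepsilon)$.*

*(iii) With $\kappa=\min\{\varepsilon,\ \delta/(32\varepsilon^2)\}$, we have $2Q(d,\varepsilon,\delta)+1\ge e^{d\kappa^2/4}/\sqrt3$.*

Both lower bounds hold when $K$ is the unit ball. The bound in (iii) is superpolynomial in $d$ whenever $d\varepsilon^2$ and $d\delta^2/\varepsilon^4$ both grow faster than $\log d$.

Garg, Kothari, Netrapalli and Sherif [11] proved that minimizing a 1-Lipschitz convex function over the unit ball takes $\Omega(\varepsilon^{-2})$ quantum queries once $d$ exceeds a fixed polynomial in $1/\varepsilon$. Their bound holds even with exact values and subgradients. Combining it with Theorem 3.1 gives the following.

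**Corollary 3.2.** *For each fixed $\varepsilon\le1/8$, we have $Q=\Theta(1+d\delta)$ uniformly over $d$ and $0<\delta\le c\varepsilon^2/\sqrt d$. If $d$ exceeds a fixed polynomial in $1/\varepsilon$, then $Q=\Theta(\varepsilon^{-2})$ for all $\delta\le1/d$, with absolute implied constants.*

### 3.1. Brief exposition of the result

We begin with the subgradient method that takes its gradients at the running average of the iterates [10, 19]:
$$
x_t=\frac{(t-1)x_{t-1}+z_{t-1}}{t},\qquad z_t=z_{t-1}-\eta\nabla g(x_t).\tag{3.1}
$$
With $\eta\approx\varepsilon$, it reaches accuracy $\varepsilon$ in about $\varepsilon^{-2}$ steps.

We represent $x_t$ by the position of a wave function and $z_t$ by its frequency, scaled by a factor $\hbar_t$. The first update in (3.1) is then a unitary that does not involve $F$. The second is multiplication by $\exp(-i\eta g/\hbar_t)$, which shifts the scaled frequency by $-\eta\nabla g$.

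The final position must be accurate to order $\varepsilon$, whereas the method tolerates an uncertainty of order one in $z_t$. The uncertainty principle therefore allows $\hbar_t\gtrsim\varepsilon/d$, and each phase has strength $\eta/\hbar_t=O(d)$. We use $S$ in place of $g$, so Lemma 2.2 charges $O(1+d\delta)$ queries per step.

Finally, we shift the argument of $S$ by a Gaussian vector of width about $\varepsilon/\sqrt d$ or more. The mean gradient contributed by the adversary is then $O(\delta\sqrt d/\varepsilon)$, which is $O(\varepsilon)$ in the stated range of $\delta$.

### 3.2. Formal Proof of Theorem 3.1

**case (i): the algorithm.** Let $n=\lceil204/\varepsilon\rceil$ and $N=n^2$. The hypothesis gives $\delta\le1/(n^2\sqrt d)$. For $n\le t\le N$, set
$$
\rho_t=\frac{n}{t\sqrt d},\qquad \hbar_t=\frac{2n}{td},\qquad Z_t=\hbar_tP,\qquad a_t=\frac1{n\hbar_t}.
$$
These choices satisfy
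$$
a_t\le d/2,\qquad \delta/\rho_t\le1/n.\tag{3.2}
$$

For $t>n$, let $(J_t\psi)(x)=\lambda^{-d/2}\psi(x/\lambda)$ with $\lambda=(t-1)/t$, and define
$$
V_t=J_t\exp\left(-\frac{i\hbar_{t-1}}{2(t-1)}|P|^2\right).
$$
We have $e^{ib|P|^2/2}Xe^{-ib|P|^2/2}=X+bP$, as well as $J_t^*XJ_t=\lambda X$ and $J_t^*PJ_t=P/\lambda$. Hence
$$
V_t^*XV_t=\frac{(t-1)X+Z_{t-1}}t,\qquad V_t^*Z_tV_t=Z_{t-1}.\tag{3.3}
$$

Start from the unit vector $\psi_n(x)\propto\exp(-d|x|^2/4)$. For $t=n+1,\dots,N$, draw independent classical shifts $y_t\sim\mathcal N(0,(\rho_t^2-\delta^2)I)$ and put
$$
\chi_t=V_t\psi_{t-1},\qquad \psi_t(x)=e^{-ia_tS(x+y_t)}\chi_t(x).
$$
Measure the position of $\psi_N$ and output its projection onto $K$. By Lemma 2.1 all these states are Schwartz functions, so the operator identities may be applied to them.

We analyze this ideal process through
$$
E_t=\mathbb E\langle g_{\rho_t}(X)\rangle_{\psi_t}-g(u),\qquad D_t^2=\mathbb E\|(Z_t-u)\psi_t\|^2,
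$$
where $\mathbb E$ averages over the shifts. Note that $E_t\ge0$, since $g_{\rho_t}\ge g\ge g(u)$.

*The averaging step.* Apply Lemma 2.3 to $\chi_t$ with $\rho=\rho_t$ and $\hbar=\hbar_t$. By (3.3), the distribution of $X^-$ in $\chi_t$ equals that of $X$ in $\psi_{t-1}$. The width in the lemma is $\sigma=\sqrt{n^2+1}/((t-1)\sqrt d)$, so Lemma 2.1 gives
$$
(t-1)\,|g_\sigma-g_{\rho_{t-1}}|\le\sqrt{n^2+1}-n\le\frac1{2n}.
$$
Since $|\psi_t|=|\chi_t|$, we obtain
$$
tE_t-(t-1)E_{t-1}\le\mathbb E\operatorname{Re}\big\langle(\nabla g_{\rho_t})\chi_t,(Z_t-u)\chi_t\big\rangle+\frac1{2n}.\tag{3.4}
$$

*The phase step.* The product rule and $a_t\hbar_t=1/n$ give
$$
(Z_t-u)\psi_t=e^{-ia_tS(x+y_t)}\Big(Z_t-u-\tfrac1n\nabla S(x+y_t)\Big)\chi_t.\tag{3.5}
$$
By (3.3), $\mathbb E\|(Z_t-u)\chi_t\|^2=D_{t-1}^2$. The shift $y_t$ is independent of $\chi_t$, and its variance was chosen so that $\mathbb E\nabla S(x+y_t)=\nabla G_{\rho_t}(x)$. Taking squared norms in (3.5) and using $|\nabla S|\le2$, we get
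$$
D_t^2\le D_{t-1}^2-\frac2n\,\mathbb E\operatorname{Re}\big\langle(\nabla G_{\rho_t})\chi_t,(Z_t-u)\chi_t\big\rangle+\frac4{n^2}.\tag{3.6}
$$

*Combining the steps.* Lemma 2.1 and (3.2) give $|\nabla G_{\rho_t}-\nabla g_{\rho_t}|\le1/n$. By Cauchy–Schwarz, the expected inner products in (3.4) and (3.6) differ by at most $D_{t-1}/n$. Therefore $\Lambda_t=tE_t+\frac n2D_t^2$ satisfies
$$
\Lambda_t\le\Lambda_{t-1}+\frac5{2n}+\frac{D_{t-1}}n\le\Big(1+\frac1{n^2}\Big)\Lambda_{t-1}+\frac3n .
$$
The second inequality uses $D_{t-1}\le(1+D_{t-1}^2)/2$ and $E_{t-1}\ge0$.

In the initial state, $X$ has law $\mathcal N(0,I/d)$ and $Z_n\psi_n=ix\psi_n$. Thus $D_n^2=1+|u|^2\le2$ and $E_n\le\mathbb E|X+\rho_nW-u|\le\sqrt3$, so $\Lambda_n\le3n$. There are fewer than $n^2$ steps, and consequently
$$
\Lambda_N\le e\,(3n+3n)\le17n,\qquad E_N\le 17/n.
$$

By (2.1) and $g\le g_{\rho_N}$, the output has expected excess value at most $34/n\le\varepsilon/6$. Markov's inequality bounds the failure probability of the ideal process by $1/6$.

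For each choice of the shifts, Lemma 2.2 and (3.2) reproduce the output to within total variation distance $1/6$, using $O(n^2+n^2d\delta)$ queries. This proves (i).

For the lower bounds we defer all measurements to the end and use the hybrid inequality [6]. Let $\Psi$ and $\Psi'$ be the final states of a $T$-query algorithm under query unitaries $O$ and $O'$. Let $\Psi_t$ be the state before query $t$ in the run with $O$. A telescoping sum gives
$$
\|\Psi-\Psi'\|\le\sum_{t=1}^T\|(O-O')\Psi_t\|.\tag{3.7}
$$

**case (ii): randomly rounded linear functions.** Let $K$ be the unit ball and $\beta=4\varepsilon/\sqrt d$. For $s\in\{\pm1\}^d$, define
$$
f_s(x)=\max\{\beta\,s\cdot x,\ |x|-2\}.
$$
This function is convex and 1-Lipschitz. It equals $\beta s\cdot x$ on $K$, where its minimum is $-4\varepsilon$, and it equals $|x|-2$ when $|x|\ge4$.

For real $r$ with integer part $k$, define the unit vector
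$$
\varphi(r)=\cos\frac{\pi(r-k)}2\,|k\rangle+\sin\frac{\pi(r-k)}2\,|k+1\rangle\in\ell^2(\mathbb Z).
$$
The map $\varphi$ is $(\pi/2)$-Lipschitz.

Partition the ball of radius 4 into finitely many cells of diameter at most $\delta/2$, and label each cell by one of its points $p$. Independently for each cell, obtain an integer $k_p$ by measuring $\varphi_p^s=\varphi(2f_s(p)/\delta)$. Set $F=\delta k_p/2$ on that cell, and set $F(x)=|x|-2$ outside the ball. Every outcome satisfies $|F-f_s|\le\delta$.

We purify this random table, as in the compressed oracle technique [21]. Give each cell a register with space $\ell^2(\mathbb Z)\oplus\mathbb C|\bot\rangle$, prepared in the state $\varphi_p^s$. A query is now a unitary $O$, independent of $s$, that reads the register of the queried cell. The output distribution of the algorithm is unchanged.

Let $w_p^s=|\bot\rangle-\varphi_p^s$. The reflection $U_p^s=I-w_p^s(w_p^s)^*$ exchanges $|\bot\rangle$ and $\varphi_p^s$. Conjugate the whole computation by $\bigotimes_pU_p^s$. This acts only on the table, so it preserves the output distribution. The initial state no longer depends on $s$, and a query to a point in cell $p$ acts as $U_p^sOU_p^s$.

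Let $s^j$ be $s$ with its $j$th sign reversed. Since $|f_s(p)-f_{s^j}(p)|\le2\beta|p_j|$, the queries for $s$ and $s^j$ at a point of cell $p$ differ in operator norm by at most
$$
2\|U_p^s-U_p^{s^j}\|\le4\sqrt2\,\|\varphi_p^s-\varphi_p^{s^j}\|\le\frac{8\sqrt2\,\pi\beta|p_j|}{\delta}\le\frac{36\beta|p_j|}{\delta}.
$$
Outside the ball they coincide.

Write $\Psi^s$ for the final state and $\Delta_j(s)=\|\Psi^s-\Psi^{s^j}\|$. As in the gradient lower bound of [13], we square (3.7) and sum over the coordinates. Cauchy–Schwarz and $\sum_jp_j^2\le16$ give
$$
\sum_{j=1}^d\Delta_j(s)^2\le\left(\frac{144\,\beta T}{\delta}\right)^2.\tag{3.8}
$$

We may assume that the output $\hat x$ always lies in $K$. If $M_j$ is the observable for its $j$th coordinate, then $\sum_jM_j^2\le I$. Also,
$$
\big|\langle M_j\rangle_{\Psi^s}-\langle M_j\rangle_{\Psi^{s^j}}\big|\le\Delta_j(s)\big(\|M_j\Psi^s\|+\|M_j\Psi^{s^j}\|\big).
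$$
Take $s$ uniformly at random and pair $s$ with $s^j$. Then Cauchy–Schwarz and (3.8) yield
$$
\mathbb E[-\beta s\cdot\hat x]\le\beta\,\mathbb E_s\sum_j\Delta_j(s)\|M_j\Psi^s\|\le\frac{144\,\beta^2T}{\delta}=\frac{2304\,\varepsilon^2T}{d\delta}.
$$
For a correct algorithm the left side is at least $\frac23\cdot3\varepsilon-\frac13\cdot4\varepsilon=\frac23\varepsilon$. This proves (ii).

**case (iii): a hidden direction.** Following the idea of Risteski and Li [20], we use the error to make the function look radial outside a double cone of small measure. For a unit vector $v$, let
$$
N_v(x)=\max\{q\cdot x:\ |q|\le1,\ |q\cdot v|\le\kappa\},\qquad f_v(x)=\max\{N_v(x)-4\varepsilon,\ -4\varepsilon\,v\cdot x\}.
$$
The function $f_v$ is convex and 1-Lipschitz, and $f_v(v)\le-3\varepsilon$. Put
$$
B_v=\{x:\ |v\cdot x|\le\kappa|x|\},\qquad h(x)=\max\{|x|-4\varepsilon,\ 0\}.
$$

On $B_v$ we have $N_v(x)=|x|$. If $x\in B_v$ and $|x|\ge8\varepsilon$, then $|x|-4\varepsilon\ge|x|/2\ge4\varepsilon|v\cdot x|$, so $f_v(x)=h(x)$. If $x\in B_v$ and $|x|\le8\varepsilon$, then
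$$
|f_v(x)-h(x)|\le32\varepsilon^2\kappa\le\min\{\delta,\ \varepsilon/2\}.
$$
Hence the function $F_v$ that equals $h$ on $B_v$ and $f_v$ elsewhere is an admissible oracle for $f_v$. Moreover, $f_v\ge-\varepsilon/2$ on $B_v$, so a correct output lies outside $B_v$.

Run the algorithm with the oracle $h$. Let $p_t(v)$ be the probability that query $t$, if measured, lies outside $B_v$. Let $p_{\rm out}(v)$ be the corresponding probability for the output. Correctness on $F_v$ and (3.7) imply
$$
\sqrt{2/3}\le\sqrt{p_{\rm out}(v)}+2\sum_{t=1}^T\sqrt{p_t(v)}.
$$
For fixed $x$ and uniformly random $v$, the spherical cap bound gives $\Pr[x\notin B_v]\le2e^{-d\kappa^2/2}$. Averaging over $v$ and applying Jensen's inequality, we get
$$
\sqrt{2/3}\le(2T+1)\sqrt2\,e^{-d\kappa^2/4}.
$$
This proves (iii). ∎

## 4. Relation between the coherent method and earlier formulations

The first two comparisons in this section are explanatory, and no proof depends on them.

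Jordan's algorithm [15] reads a gradient from the Fourier transform of a phase. Its use in convex optimization [3] requires a region on which the phase is almost linear, and shrinking to such a region magnifies the evaluation error. Gurumoorthy, Rangarajan and Corring [14] showed that the correspondence survives without linearity: for smooth nondegenerate $S$, the power spectrum of $\exp(iS/\tau)$ tends to the distribution of $\nabla S$ as $\tau\to0$. Identity (3.5) is the exact form of this correspondence that our proof needs. It lets the gradients accumulate in a single register without being measured.

Our iteration is a discrete-time relative of quantum Hamiltonian descent [7, 17], and $\Lambda_t$ resembles the Lyapunov functions used there. The simulation in [7] pays for the full range of the potential and keeps the accumulated phase error of $F-f$ small. Lemma 2.2 pays only for the number of steps and for fluctuations of size $\delta$. The accumulated phase error may be large in our analysis, because only its smoothed gradient enters (3.6).

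For classical algorithms, the instances of case (ii) give a lower bound directly. When $\delta\le1$, each query has at most $13/\delta$ possible answers. A deterministic $T$-query algorithm thus has at most $(13/\delta)^T$ possible outputs. By Hoeffding's inequality, a fixed point of $K$ is $\varepsilon$-optimal for at most a fraction $e^{-9d/32}$ of the sign vectors. Fixing the random bits of a randomized algorithm, we conclude that $(13/\delta)^Te^{-9d/32}\ge2/3$. Hence $T=\Omega(d/\log(13/\delta))$.

## 5. Discussion

At fixed accuracy, approximately convex minimization has three quantum regimes. A constant number of queries suffices up to $\delta\approx1/d$. The cost then grows as $d\delta$, reaching order $\sqrt d$ at $\delta\approx1/\sqrt d$. It is superpolynomial once $\delta\gg\sqrt{(\log d)/d}$. Quantum queries therefore reduce the cost of minimization in high dimensions, but leave the tolerable error essentially at its classical level.

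Three questions remain open.

- For $\delta\gg1/d$, our upper and lower bounds differ by a factor of up to $1/\varepsilon$.
- For $\varepsilon\ll d^{-1/2}$, annealing tolerates the larger error $\varepsilon/d$. Its cost $\widetilde O(d^3)$ [18] is still far from the nearly linear lower bounds known for convex optimization with exact oracles [2, 9].
- We have counted only queries. The gate complexity of the method has not been analyzed.

## Appendix A. Proof of Lemmas

*1. Proof of Smoothing Lemma*

Jensen's inequality gives $g\le g_\rho$. The Lipschitz bound gives $|g_\sigma-g_\rho|\le|\sigma-\rho|\,\mathbb E|W|\le\sqrt d\,|\sigma-\rho|$ and $|\nabla g_\rho|\le1$.

Put $b=G-g$. For every unit vector $v$, differentiating the Gaussian kernel gives
$$
v\cdot\nabla b_\rho(x)=\rho^{-1}\,\mathbb E\big[b(x+\rho W)\,(v\cdot W)\big]\le\delta/\rho .
$$
Taking $\rho=\delta$ yields $|\nabla S|\le2$. Every derivative of $S$ of positive order is a sum of convolutions of bounded functions, namely $b$ and a component of $\nabla g$, with integrable kernels. It is therefore bounded.

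By the Gaussian Poincaré inequality, $g(x+\delta W)$ has standard deviation at most $\delta$. The same holds for $b(x+\delta W)$, because $|b|\le\delta$. Their sum has standard deviation at most $2\delta$. ∎

*2. Proof of Phase Lemma*

We use the transducer method of Belovs, Jeffery and Yolcu [5]. Transducers for Cayley transforms appear in [8], and arctangent phases for variables of bounded variance appear in [16]. We prove the version that we need.

Call a unitary *elementary* if it multiplies by a phase that is a known function of the register contents and of the values of $G$ at two points determined by those contents. It costs four queries: two to compute the values and two to erase them.

Say that a passage $\xi\mapsto\xi'$ between unit vectors of $\mathcal H$ has *weight* at most $\omega$ if
$$
R(\xi\oplus\Phi v)=\xi'\oplus v,\qquad\|v\|^2\le\omega.\tag{A.1}
$$
Here $\Phi$ is an elementary unitary on an auxiliary space $\mathcal L$, and $R$ is a unitary on $\mathcal H\oplus\mathcal L$ that does not depend on $F$. The vector $v\in\mathcal L$ may depend on $F$ and is never prepared.

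*Composition.* A unitary independent of $F$ has weight zero. An elementary unitary has weight at most one: take $v=\xi$ and let $R$ exchange the two summands.

Weights add along a sequence of passages. To see this, take the direct sum of the auxiliary spaces. The direct sum of the phases is again elementary, and applying the unitaries $R$ one after another verifies (A.1) for the whole sequence.

*Execution.* Suppose that (A.1) holds. In $(\mathbb C^\ell\otimes\mathcal H)\oplus\mathcal L$, start from $\ell^{-1/2}\sum_j|j\rangle\xi\oplus0$. In round $j=1,\dots,\ell$, apply $\Phi$ to $\mathcal L$ and then apply $R$ to $(|j\rangle\otimes\mathcal H)\oplus\mathcal L$.

Had the initial auxiliary component been $v/\sqrt\ell$, each round would replace one copy of $\xi$ by $\xi'$ and restore that component. By unitarity, the actual final state is within $2\sqrt{\omega/\ell}$ of $\ell^{-1/2}\sum_j|j\rangle\xi'\oplus0$. Thus $4\lceil576\,\omega\rceil$ queries give norm error at most $1/12$.

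*One smoothed phase.* Consider multiplication by $e^{-iaS(x+y)}$. Let $\gamma$ be the standard Gaussian measure. Attach a register $w$ in the constant state $1\in L^2(\gamma)$, to be used for this phase only. Define
$$
H(x,w,w')=\frac{G(x+y+\delta w')-G(x+y+\delta w)}{\delta},
$$
$$
m(x,w)=\mathbb E_{w'\sim\gamma}H=\frac{S(x+y)-G(x+y+\delta w)}{\delta}.
$$
By Lemma 2.1, $\mathbb E_wm^2\le\mathbb E_{w,w'}H^2\le8$ for every $x$.

Let $\theta>0$, and let $\xi$ be a unit vector whose modulus does not depend on $w$. It may depend on other registers. We claim that
$$
\xi\mapsto\frac{1-i\theta m}{1+i\theta m}\,\xi=e^{-2i\arctan(\theta m)}\xi\tag{A.2}
$$
has weight at most $9\theta$.

Take $\mathcal L=\mathcal H\otimes L^2(\gamma)$, with new variable $w'$. Put $\zeta=\xi/(1+i\theta m)$ and
$$
\Phi=\frac{1-iH}{1+iH},\qquad v=\sqrt\theta\,(1+iH)\zeta,\qquad\text{so that}\qquad\Phi v=\sqrt\theta\,(1-iH)\zeta .
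$$
Since $|\zeta|\le|\xi|$, we have $\|v\|^2\le9\theta$.

Split $\mathcal L$ into the functions constant in $w'$, which form a copy of $\mathcal H$, and their orthogonal complement. The components of $v$ and $\Phi v$ in the complement are opposite, so we let $R=-I$ there. On the remaining space $\mathcal H\oplus\mathcal H=\mathbb C^2\otimes\mathcal H$, equation (A.1) requires
$$
\binom{1}{\sqrt\theta}\otimes\zeta+i\binom{\theta}{-\sqrt\theta}\otimes m\zeta\ \longmapsto\ \binom{1}{\sqrt\theta}\otimes\zeta-i\binom{\theta}{-\sqrt\theta}\otimes m\zeta .
$$
The two vectors in $\mathbb C^2$ are orthogonal. A reflection depending only on $\theta$ therefore performs this map, which proves the claim.

Now apply (A.2) $k$ times with $\theta=a\delta/(2k)$, followed by the elementary phase $e^{-iaG(x+y+\delta w)}$. Each of these steps preserves the modulus of the state, so the claim applies every time. The total weight is at most $1+9a\delta/2$, whatever the value of $k$.

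Since $|r-\arctan r|\le r^2/4$, the resulting phase angle differs from $-aS(x+y)$ by at most $k\theta^2m^2/2$. Using $|e^{i\phi}-1|^2\le2|\phi|$, we bound the squared norm error by $8k\theta^2=2a^2\delta^2/k$. This bound is uniform in $F$ and in the incoming state.

*The whole sequence.* Replace all $M$ phases in this way, with $k$ so large that their norm errors sum to at most $1/12$. The resulting sequence has weight at most $M+\frac92\delta\sum_ta_t$. Execute it with a further error of at most $1/12$. The total variation distance between measurement outcomes is at most the norm distance between the states, which is at most $1/6$. ∎

*3. Proof of Convexity Lemma*

We use a joint noisy measurement of position and frequency, as in [1]. It appears only in the analysis.

Let $\phi$ be the positive square root of the density of $\mathcal N(0,\rho^2I)$, on a second copy of $L^2(\mathbb R^d)$ with operators $X'$ and $P'$. In the state $\Psi=\chi\otimes\phi$, consider
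$$
A=X+X',\qquad B=\hbar(P-P').
$$
In the coordinates $a=x+x'$ and $q=(x-x')/2$, these are multiplication by $a$ and $-i\hbar\nabla_q$. A Fourier transform in $q$ diagonalizes both. We may therefore treat $(A,B)$ as a pair of random vectors with a joint density and finite moments.

Put $A^-=(tA-B)/(t-1)$. Almost surely $g$ is differentiable at $A$, and convexity gives
$$
g(A)-g(u)\le\nabla g(A)\cdot(A-u),\qquad(t-1)\big(g(A)-g(A^-)\big)\le\nabla g(A)\cdot(B-A).
$$
Adding these and taking expectations, we obtain
$$
t\,\mathbb Eg(A)-(t-1)\,\mathbb Eg(A^-)-g(u)\le\mathbb E\big[\nabla g(A)\cdot(B-u)\big].\tag{A.3}
$$
It remains to identify the three expectations.

First, $\mathbb Eg(A)=\langle g_\rho(X)\rangle_\chi$.

Second, $A^-=X^-+(tX'+\hbar P')/(t-1)$. The two summands act on different factors of a product state, so they are independent. In the state $\phi$, the vector $tX'+\hbar P'$ is a centered Gaussian with covariance $\big(t^2\rho^2+\hbar^2/(4\rho^2)\big)I$. Hence $\mathbb Eg(A^-)=\langle g_\sigma(X^-)\rangle_\chi$.

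Third, the right side of (A.3) equals
$$
\operatorname{Re}\big\langle\nabla g(x+x')\Psi,\ (Z-u)\Psi\big\rangle-\hbar\operatorname{Re}\big\langle\nabla g(x+x')\Psi,\ P'\Psi\big\rangle .
$$
The integrand of the last inner product is $-i|\chi(x)|^2\phi(x')\,\nabla g(x+x')\cdot\nabla\phi(x')$. It is purely imaginary, so that term vanishes. Integrating the first term over $x'$ gives $\operatorname{Re}\langle(\nabla g_\rho)\chi,(Z-u)\chi\rangle$. ∎

## Appendix B. Finite registers

The algorithm of case (i) queries only grid points, and finitely many of them suffice. After one query at the origin, set $C(x)=F(0)+2|x|-5$. Since $\delta\le1$, we have $C\le f$ on the unit ball and $C\ge f$ for $|x|\ge6$.

Thus $\max\{f,C\}$ is convex and 2-Lipschitz, and it agrees with $f$ on $K$. It is within $\delta$ of the function that equals $\max\{F,C\}$ for $|x|\le6$ and $C$ elsewhere. Applying case (i) to half of these functions, with accuracy $\varepsilon/2$, changes only the absolute constants.

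Suppose now that the oracle answers in a finite alphabet, and fix the classical shifts. There are finitely many oracles on the relevant grid. Expand every state that occurs just before or after a query, for any of these oracles, in the standard basis of the query and answer registers. Include the initial and final states as well.

The workspace coefficients of these states span a finite-dimensional space. Each operation between queries preserves the inner products of the states to which it is applied. It can therefore be replaced by a unitary that uses only this finite-dimensional workspace, with no change in the number of queries or in the output distribution.
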